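\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\on}{\textit{on}}
\newcommand{\off}{\textit{off}}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cost}{\texttt{cost}}
\newcommand{\ON}{\mathrm{ON}}
\newcommand{\Win}{W_{\mathrm{in}}}
\newcommand{\Wout}{W_{\mathrm{out}}}

\begin{document}

\title{Near Optimality in Covering Games by Advertising Patience}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Balcan, Krehbiel, Piliouras and Shin showed that an authority who knows a good solution of a covering game can steer best response dynamics to a good equilibrium by advertising that solution to a random $\alpha$ fraction of the agents. We ask whether the authority needs to know the game. We show that it can instead advertise one fixed rule: switch off, and stay off until your accumulated penalties reach your own cost. If sets have size at most $k$ and costs differ by a factor of at most $\kappa$, the resulting equilibrium has expected cost within a factor $O(k^3\log k\cdot\kappa\,\alpha^{1-k})$ of optimal, for arbitrary set weights and any order of best responses. The campaign runs in rounds, in each of which the remaining agents settle to an equilibrium. When $k$, the costs and the weights are $\Theta(1)$, $O(\log n)$ rounds suffice for $n$ agents.

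For $\alpha\le 1/2$ and a worst-case order of best responses, even a fully informed authority can improve on this factor by at most $O(k^3\log k)$. If the advice must be a fixed action, in contrast, information is essential. For constant $k$, $\alpha$ and $\kappa$, the best worst-case ratio obtainable by broadcasting $b<n$ bits is $\Theta\big((n/(b+1))^{1-1/k}\big)$. Both upper bounds follow from a sampling inequality that holds for all equilibria at once.
\end{abstract}

\section{Introduction}

When a game has both good and bad equilibria, a central authority may try to guide the players toward a good one. The usual proposal is that the authority should collect the whole instance, solve it, and tell the players the answer. In many of the systems that motivate this proposal, collecting the instance is the hard part. In this paper we study how much the authority has to know, and how much it has to say, in the covering games of Balcan, Krehbiel, Piliouras and Shin \cite{BKPS}.

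\paragraph{Game.} There are $n$ agents and a collection of weighted sets of agents. An agent who is \on\ pays her own cost and covers all sets that contain her. An agent who is \off\ pays a penalty equal to the total weight of her uncovered sets. When all weights exceed all costs, the equilibria are the inclusion-minimal covers.

\paragraph{Engineering application.} A main example in \cite{BKPS} is a sensor network, in which a set consists of the sensors able to watch a given region. If sensors are scattered over unknown terrain, their designer does not know the sets. The designer can install a common program in advance, but some devices may not run it and will simply minimize their own cost. We would like a program that works even if only a small random fraction of the devices run it.

\paragraph{Equilibrium quality and dynamics models.} The Price of Anarchy of covering games is $\Omega(n)$. In a star whose edges are the sets, the center alone is a minimal cover, and so is the set of all leaves. To avoid such outcomes, \cite{BKPS} uses the public service advertising (PSA) model of Balcan, Blum and Mansour \cite{BBM}. The authority recommends an action to each agent, and each agent is \emph{receptive} independently with probability $\alpha$. Receptive agents follow the advice while the others settle to an equilibrium. Then everyone best responds.

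Suppose that set sizes, costs and weights are $\Theta(1)$. Let $OPT$ be the optimal social cost, and let $\Delta_2$ be the largest number of sets sharing two agents. The advertisements of \cite{BKPS,BKPS14} give expected cost $O(OPT)$ for sets of size two and $O(\Delta_2\cdot OPT^2)$ in general. A specially designed advertisement gives cost $O(\Delta_2\log n\cdot OPT)$ with probability $1-1/n$. All of these advertisements are computed from the entire game.

\paragraph{Our results.} Let sets have size at most $k$, and let $\kappa$ be the ratio of the largest cost to the smallest. Weights are arbitrary. We allow the authority to advertise a \emph{rule}, which receptive agents follow for several rounds. The other agents settle to an equilibrium in each round. Our \emph{patience rule} uses no identifiers and no messages, and its followers need not know who else is receptive. Its only parameter is the number of rounds, which must be large enough (see Section~\ref{sec:rule}).

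\begin{itemize}
\item[R1.] From any initial state and for any order of best responses, the patience rule leads to an equilibrium of expected cost
$$O\big(k^3\log k\cdot\kappa\,\alpha^{1-k}\big)\cdot OPT.$$
When $k$, $\alpha$, costs and weights are $\Theta(1)$, it needs $O(\log n)$ rounds. The cost is then $O(OPT)$ in expectation and $O(OPT+\log n)$ with probability $1-1/n$.

\item[R2.] For $\alpha\le1/2$ and a worst-case order of best responses, some game forces expected cost $\Omega(\kappa\,\alpha^{1-k})\cdot OPT$ on every campaign. This includes campaigns that know the game and control the receptive agents adaptively. So R1 is tight in $\alpha$ and $\kappa$.

\item[R3.] Suppose that the authority knows the game and broadcasts $b<n$ bits, which each agent decodes, using her identifier, into a fixed action or no advice. For constant $k$, $\alpha$ and $\kappa$, the best worst-case ratio to $OPT$ is
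$$\Theta\Big(\big(n/(b+1)\big)^{1-1/k}\Big).$$
A constant ratio needs $\Omega(n)$ bits even if agents also use their own cost functions, up to renaming of the other agents, when decoding.
\end{itemize}

Thus the need for global information comes from the form of the advice. An uninformed authority that advertises a rule obtains stronger guarantees than those of \cite{BKPS,BKPS14} for an informed one that advertises actions. It pays for this with a logarithmic number of rounds.

A short primal-dual argument shows that the patience rule keeps the cost among the receptive agents low. The difficulty lies with the other agents, whose equilibrium may be selected from exponentially many after the receptive set is known. Our main tool, Theorem~\ref{thm:sample}, bounds the cost of all these equilibria at once in terms of $OPT$ and their cost inside the receptive set.

\paragraph{Related work.} The advertising models were introduced in \cite{BBM,BBM10}, and the closest work to ours is \cite{BKPS} with its journal version \cite{BKPS14}. Piliouras, Valla and V\'egh \cite{PVV} dispense with the authority by changing the game. They add payments between neighbors and obtain Price of Anarchy $k$. We keep the original cost functions. In Stackelberg strategies \cite{Rough}, an informed leader controls part of the system.

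When \emph{all} agents cooperate, many local algorithms find good covers. Examples are the primal-dual algorithm of Bar-Yehuda and Even \cite{BE}, distributed algorithms that raise dual variables geometrically \cite{KMW,BEKS}, and, for graphs, the random greedy algorithm analyzed by Veldt \cite{Veldt}. The patience rule is a primal-dual algorithm of this kind, and its simplest form is the break-even rule of ski rental \cite{KMRS}. Our contribution is that it suffices for a random minority to run it among selfish agents.

The proof of Lemma~\ref{lem:core} is an encoding argument. It is related to the one by which Lovett, Wu and Zhang \cite{LWZ} bound the expected number of useful terms of a DNF under a mild random restriction. Its choice of a minimal extension of the random set is in the spirit of Park and Pham \cite{PP}.

\section{Preliminaries}

\subsection{Background on General Games}

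A \emph{state} $s$ specifies an action for each agent. In \emph{best response dynamics}, a scheduler repeatedly picks an agent who is free to move and can strictly lower her cost, and she switches to a best response. The scheduler is arbitrary and may know all random choices. In a finite potential game these dynamics terminate \cite{MS}.

For a set $A$ of agents, an \emph{$A$-equilibrium} is a state in which every agent outside $A$ plays a best response. A Nash equilibrium is an $\emptyset$-equilibrium. An \emph{$\alpha$-random} subset of a set contains each element independently with probability $\alpha\in(0,1)$.

\subsection{Covering Game}

We follow the notation of \cite{BKPS}. The agents are $[n]$, with costs $c_i>0$, and $\kappa=c_{\max}/c_{\min}$. The nonempty collection $\F\subseteq2^{[n]}$ consists of nonempty sets of size at most $k$, where $k\ge2$, with weights $w_\sigma>0$. We write $c(\cdot)$ and $w(\cdot)$ for total cost and total weight, and $\F_i$ for the sets containing $i$.

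Let $\ON(s)$ be the set of agents who are \on\ in $s$. Let $\F^u(s)$ be the collection of sets disjoint from $\ON(s)$, and let $\F_i^u(s)=\F_i\cap\F^u(s)$. Then
$$\cost_i(s)=\begin{cases}c_i&\text{if }s_i=\on,\\ w(\F_i^u(s))&\text{if }s_i=\off.\end{cases}$$
The social cost is $\cost(s)=\sum_i\cost_i(s)$, and $OPT$ is its minimum. An agent $i$ who plays a best response pays at most $c_i$. The game has the exact potential
$$\Phi(s)=c(\ON(s))+w(\F^u(s))\le\cost(s).$$
The \emph{subgame on $A$} consists of the agents in $A$ and the sets contained in $A$. Its potential is
$$\Phi_A(s)=c(\ON(s)\cap A)+w(\{\sigma\in\F^u(s):\sigma\subseteq A\}).$$

For the analysis we fix an optimal state. Let $L$ and $R$ be its sets of \on\ and \off\ agents, and let $\F_R$ be the collection of sets contained in $R$. Then
\begin{equation}\label{eq:opt}
c(L)+w(\F_R)\le OPT.
\end{equation}

\begin{lemma}\label{lem:phase2}
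If best response dynamics lead from $s'$ to a Nash equilibrium $s''$, then $\cost(s'')\le\Phi(s')+(k-1)\,OPT$.
\end{lemma}
\begin{proof}
A set uncovered in $s''$ lies in $\F_R$ or contains an \off\ agent $\ell\in L$, who pays at most $c_\ell$. So $w(\F^u(s''))\le OPT$ by \eqref{eq:opt}. Now use $\cost(s'')\le\Phi(s'')+(k-1)w(\F^u(s''))$ and $\Phi(s'')\le\Phi(s')$.
\end{proof}

\section{Advertising a Rule}\label{sec:rule}

Let $\Lambda\ge1$ be any upper bound on $\max_i w(\F_i)/c_i$. A campaign of $T$ rounds uses one of two schedules:
$$\text{\emph{linear}: } g(a)=\frac aT\ \text{ with } T\ge\Lambda,\qquad\quad
\text{\emph{doubling}: } g(a)=\frac{2^a-1}{2^T-1}\ \text{ with } T\ge\log_2(\Lambda+1).$$
Play has two phases, as in PSA.
\begin{itemize}
\item[{\bf 1:}] The initial state is arbitrary. The receptive agents form an $\alpha$-random set $A$, and they all switch \off. In each round $t=1,\dots,T$, the receptive agents hold their actions while the others best respond until an $A$-equilibrium $s^t$ is reached. Let $a_\sigma(t)$ be the number of states among $s^1,\dots,s^t$ in which $\sigma$ is uncovered, and define
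$$\mathrm{load}_i(t)=\sum_{\sigma\in\F_i}w_\sigma\,g(a_\sigma(t)).$$
After round $t<T$, each receptive agent $i$ with $\mathrm{load}_i(t)\ge c_i$ switches \on\ for the rest of the phase. We write $s'=s^T$.
\item[{\bf 2:}] The campaign ends, and best response dynamics among all agents lead to a Nash equilibrium $s''$.
\end{itemize}
We call this behavior of the receptive agents the \emph{patience rule}. With the linear schedule, an agent needs to observe only her own payments. She gives in once her penalties add up to $Tc_i$, the price of being \on\ for the whole campaign. With the doubling schedule, she needs to see which of her own sets are uncovered.

\subsection{Effect of Advertising Patience}

Throughout, let
$$K=22\,k^2\alpha^{1-k}.$$

\begin{theorem}\label{thm:main}
For every covering game with sets of size at most $k$, either schedule above, every initial state and every scheduler, the patience rule gives
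$$\E[\cost(s'')]\le 4k\ln(4k)\,K\kappa\cdot OPT.$$
For every $\delta\in(0,1)$, with probability at least $1-\delta$, $\cost(s'')$ exceeds the right-hand side by at most $Kc_{\max}\ln(1/\delta)$.
\end{theorem}

If $k$, costs and weights are $\Theta(1)$, we can take $\Lambda=O(n^{k-1})$. This gives the following corollary.

\begin{corollary}
If $k$, $\alpha$, costs and weights are $\Theta(1)$, then the doubling schedule with $T=O(\log n)$ rounds gives $\E[\cost(s'')]=O(OPT)$. Moreover, $\cost(s'')=O(OPT+\log n)$ with probability at least $1-1/n$.
\end{corollary}

\paragraph{Comparison with an informed authority.} In a \emph{general campaign}, the authority knows the game, the set $A$ and the history of play. During Phase 1 it may reset the actions of receptive agents at will, between best response moves of the other agents. Phase 2 is unchanged.

\begin{theorem}\label{thm:lower}
For all $k\ge2$, $\kappa\ge1$ and $\alpha\le1/2$, there are a game with sets of size $k$ and cost ratio $\kappa$, an initial state and a scheduler such that every general campaign has
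$$\E[\cost(s'')]\ge\tfrac1{16}\,\kappa\,\alpha^{1-k}\cdot OPT.$$
\end{theorem}

\paragraph{Sampling all equilibria.} The next theorem is the basis of our upper bounds. It makes no assumption about how the agents in $A$ choose their actions.

\begin{theorem}\label{thm:sample}
Fix a covering game with sets of size at most $k$. Let $A$ be a random set of agents such that $A\cap R$ is an $\alpha$-random subset of $R$. There is a random variable $\xi$, determined by $A\cap R$, such that $\E[e^\xi]\le1$ and every $A$-equilibrium $s$ satisfies
$$\Phi(s)\le K\Big(\kappa\ln(4k)\big(\Phi_A(s)+OPT\big)+c_{\max}\,\xi\Big).$$
\end{theorem}

By the inequalities of Jensen and Markov, $\E[\xi]\le0$ and $\Pr[\xi>\ln(1/\delta)]\le\delta$.

\subsection*{Proof of Theorem \ref{thm:main}}

Lemma~\ref{lem:dual} below shows that $\Phi_A(s')\le3k\cdot OPT$. Since $s'$ is an $A$-equilibrium, Theorem~\ref{thm:sample} and Lemma~\ref{lem:phase2} give
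\begin{align*}
\cost(s'')&\le\big((3k+1)\ln(4k)K\kappa+k-1\big)\,OPT+Kc_{\max}\xi\\
&\le4k\ln(4k)K\kappa\cdot OPT+Kc_{\max}\xi.
\end{align*}
Both claims follow from the bounds on $\xi$.

\begin{lemma}\label{lem:dual}
For every set $A$ of receptive agents, the patience rule gives $\Phi_A(s')\le3k\cdot OPT$.
\end{lemma}
\begin{proof}
Both schedules are increasing and convex, with $g(0)=0$ and $g(T)=1$. In particular $g(a)\le a/T$ for $0\le a\le T$. Both also satisfy $g(a+1)\le2g(a)+1/\Lambda$.

We first show that $\mathrm{load}_i(T)\le3c_i$ for every agent $i$. If $i\notin A$, then $i$ plays a best response in each $s^t$, so
$$\mathrm{load}_i(T)\le\sum_{\sigma\in\F_i}w_\sigma\frac{a_\sigma(T)}T=\frac1T\sum_{t=1}^Tw(\F_i^u(s^t))\le c_i.$$
If $i\in A$, let $t$ be the last round in which she is \off. Her load is less than $c_i$ before that round and does not change after it. Hence
$$\mathrm{load}_i(T)=\mathrm{load}_i(t)\le2\,\mathrm{load}_i(t-1)+w(\F_i)/\Lambda\le3c_i.$$

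Put $y_\sigma=w_\sigma g(a_\sigma(T))\le w_\sigma$. Every set meets $L$ or lies in $\F_R$, so
$$\sum_{\sigma\in\F} y_\sigma\le\sum_{\ell\in L}\mathrm{load}_\ell(T)+w(\F_R)\le3\,OPT.$$

It remains to charge $\Phi_A(s')$ to the numbers $y_\sigma$. A receptive agent $i$ who is \on\ in $s'$ has $c_i\le\sum_{\sigma\in\F_i}y_\sigma$. A set $\sigma\subseteq A$ that is uncovered in $s'$ was uncovered in every round, so $w_\sigma=y_\sigma$. In this way each covered set is charged at most $k$ times and each uncovered set at most once. Thus $\Phi_A(s')\le k\sum_\sigma y_\sigma$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:sample}}

We first prove an inequality for hypergraphs, then state its weighted form, and finally apply it to the game.

Hypergraphs are finite, and their edges are nonempty and may be repeated. A \emph{transversal} is a vertex set that meets every edge. Given a vertex set $X$, an edge $\sigma$ is \emph{private} to $x$ if $\sigma\cap X=\{x\}$. Every vertex of an inclusion-minimal transversal has a private edge. We write $H[B]$ for the hypergraph formed by the edges of $H$ contained in $B$.

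\begin{lemma}\label{lem:core}
Let $H$ be a hypergraph on $V$ with edges of size at most $d$. Let $A$ be an $\alpha$-random subset of $V$, and let $\eta=\alpha^d/(2d)$. For a transversal $X$, let $P(X,A)$ be the set of vertices of $X\setminus A$ that have a private edge. Then
$$\E\Big[\max_X\ (1+\eta)^{|P(X,A)|}\,(2d)^{-|X\cap A|}\Big]\le1,$$
where the maximum is over all transversals of $H$.
\end{lemma}

To see the meaning of the lemma, let $X$ be a minimal transversal chosen after seeing $A$. Jensen's inequality gives $\E|X\setminus A|\le4d\ln(2d)\,\alpha^{-d}\,\E|X\cap A|$. So a large minimal transversal cannot hide from the sample.

\begin{proof}
Fix an order of the edges. We use the standard branching bound: for every $B\subseteq V$,
\begin{equation}\label{eq:kraft}
\sum_{Z}d^{-|Z|}\le1,
\end{equation}
where $Z$ ranges over the minimal transversals of $H[B]$. To verify it, start from the empty set and repeatedly add a uniformly random vertex of the first edge of $H[B]$ not yet met. While the current set is a proper subset of $Z$, such an edge exists and contains a new vertex of $Z$. So the process outputs $Z$ with probability at least $d^{-|Z|}$.

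Let $\mu$ be the distribution of $A$. For each $A$, fix a maximizer $X_A$ and put $D_A=X_A\cap A$. By the binomial theorem, the expectation in the lemma equals
\begin{equation}\label{eq:expand}
\sum_A\ \sum_{Y\subseteq P(X_A,A)}\mu(A)\,\eta^{|Y|}\,(2d)^{-|D_A|}.
\end{equation}

Fix a pair $(A,Y)$ in this sum. Call $B\supseteq A$ an \emph{extension} if $H[B]$ has a minimal transversal $Z$ with $Y\subseteq Z\subseteq Y\cup D_A$. To see that one exists, form $B$ by adding to $A$ the vertices of one private edge of each $y\in Y$, with respect to $X_A$. Then $X_A\cap B=Y\cup D_A$ is a transversal of $H[B]$, and every minimal transversal inside it contains $Y$.

Now choose an inclusion-minimal extension $B$ and a corresponding $Z$. For $y\in Y$, let $\sigma_y$ be the first edge of $H[B]$ with $\sigma_y\cap Z=\{y\}$. The set $U=\bigcup_{y\in Y}\sigma_y$ depends only on $(B,Z,Y)$, and $|U|\le d|Y|$.

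The set $A\cup U\subseteq B$ is again an extension. Indeed, $Z$ is a transversal of $H[A\cup U]$, and the edges $\sigma_y$ force every minimal transversal inside $Z$ to contain $Y$. By minimality, $B=A\cup U$. Therefore $S=B\setminus A$ is a subset of $U$.

The map $(A,Y)\mapsto(B,Z,Y,S)$ is injective, since $A=B\setminus S$. We have $|D_A|\ge|Z\setminus Y|$ and $\mu(A)=\mu(B)\theta^{|S|}$, where $\theta=(1-\alpha)/\alpha$. Also
$$\sum_{S\subseteq U}\theta^{|S|}=\alpha^{-|U|}\le\alpha^{-d|Y|}.$$
Since $\eta\alpha^{-d}=1/(2d)$, the sum \eqref{eq:expand} is at most
$$\sum_B\mu(B)\sum_Z\sum_{Y\subseteq Z}(2d)^{-|Y|}(2d)^{-|Z\setminus Y|}=\sum_B\mu(B)\sum_Zd^{-|Z|}\le1,$$
by \eqref{eq:kraft}.
\end{proof}

An equilibrium may leave sets uncovered, and an agent may be \on\ because of many light sets. We therefore need a weighted form of the lemma. Give the edges of $H$ positive weights, and let $X,A\subseteq V$. An edge disjoint from $X$ is \emph{inner} if it is contained in $A$, and \emph{outer} otherwise. Let $\Win$ and $\Wout$ be the total weights of the inner and outer edges. Let $\pi_x$ be the total weight of the edges private to $x\in X$, and put
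$$Q=\sum_{x\in X\setminus A}\min\{1,\pi_x\}.$$
Call $X$ \emph{$A$-stable} if, for each $v\notin X\cup A$, the outer edges containing $v$ have total weight at most $1$. For example, $V$ is $A$-stable. The next proposition is derived from Lemma~\ref{lem:core} in Appendix~\ref{app}, by sampling edges.

\begin{proposition}\label{prop:weighted}
If edges have size at most $d$, the set $A$ is $\alpha$-random, and $C\ge22d^2\alpha^{-d}$, then
$$\E\Big[\max_{X\ A\text{-stable}}\ \exp\Big(\frac{Q+\Wout}{C}-|X\cap A|\ln(2d)-\frac{\Win}d\Big)\Big]\le1.$$
\end{proposition}

We return to the game. Scale all costs and weights so that $c_{\max}=1$, and let $d=k-1$. For each $I\subseteq L$, define a hypergraph $H_I$ on $R$. It has an edge $\sigma\cap R$ of weight $w_\sigma$ for every $\sigma\in\F$ with $\sigma\cap R\ne\emptyset$ and $\emptyset\ne\sigma\cap L\subseteq I$. These edges have size at most $d$. Let $M_I$ be the maximum in Proposition~\ref{prop:weighted} for $H_I$, the set $A\cap R$ and $C=K$. Define $\xi$ by
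$$e^\xi=2^{-|L|}\sum_{I\subseteq L}M_I.$$
Then $\E[e^\xi]\le1$.

Let $s$ be any $A$-equilibrium. Put $I=L\setminus\ON(s)$ and $X=R\cap\ON(s)$, and compute $Q$, $\Win$ and $\Wout$ in $H_I$. Edges disjoint from $X$ correspond to the uncovered sets that meet both $L$ and $R$. An \off\ agent outside $A$ pays at most $1$, so $X$ is $(A\cap R)$-stable. Since $M_I\le2^{|L|}e^\xi$, we get
\begin{equation}\label{eq:Q}
Q+\Wout\le K\big(\xi+|L|\ln2+|X\cap A|\ln(2d)+\Win\big).
\end{equation}

We now account for the terms of $\Phi(s)$. The uncovered sets are of three kinds:
\begin{itemize}
\item[(a)] sets in $\F_R$;
\item[(b)] sets that meet $L$ and have $\sigma\cap R\not\subseteq A$, of total weight $\Wout$;
\item[(c)] sets that meet $L$ and have $\sigma\cap R\subseteq A$, of some total weight $W\ge\Win$.
\end{itemize}
Let $w_A$ be the weight of the uncovered sets contained in $A$. A set of kind (c) is contained in $A$ or contains an agent of $I\setminus A$, who plays a best response. Thus
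\begin{equation}\label{eq:Win}
\Win\le W\le w_A+c(I\setminus A).
\end{equation}

An agent $x\in X\setminus A$ also plays a best response. So $c_x$ is at most the weight of the sets in which she is the only \on\ agent. Each such set lies in $\F_R$ or gives an edge of $H_I$ private to $x$. Since $c_x\le1$, we have
$$c_x\le\min\{1,\pi_x\}+w(\{\sigma\in\F_R:\sigma\cap\ON(s)=\{x\}\}).$$
These subcollections of $\F_R$ are disjoint from each other and from the sets of kind (a). The remaining \on\ agents lie in $A$ or in $L\setminus I$. Adding up and using \eqref{eq:Win} and \eqref{eq:opt}, we obtain
\begin{equation}\label{eq:total}
\Phi(s)\le\Phi_A(s)+c(L)+w(\F_R)+Q+\Wout\le\Phi_A(s)+OPT+Q+\Wout.
\end{equation}

Finally, $|L|\le\kappa\,c(L)$ and $|X\cap A|\le\kappa\,c(\ON(s)\cap A)$. As $1+\ln2\le\ln(3k)$, inequalities \eqref{eq:Q} and \eqref{eq:Win} give
$$Q+\Wout\le K\Big(\xi+\kappa\ln(3k)\big(\Phi_A(s)+OPT\big)\Big).$$
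Substituting this in \eqref{eq:total} and using $1\le K\kappa\ln(4/3)$ proves Theorem~\ref{thm:sample}. \qed

\subsection*{Proof of Theorem \ref{thm:lower}}

The following lemma describes the scheduler for both of our lower bounds. We say that an agent is \emph{held} when the campaign dictates her action.

\begin{lemma}\label{lem:block}
Suppose that every weight exceeds every cost and every set has at least two members. Let $J$ be a set of initially \off\ agents, no two in a common set. Suppose that each $j\in J$ satisfies one of the following:
\begin{itemize}
\item[(i)] $j$ is held \off\ throughout Phase 1;
\item[(ii)] $j$ is not receptive, and every set containing $j$ has another member who is never held \off.
\end{itemize}
If the scheduler picks a member of $J$ only when no other agent can move, then $s''$ covers every set and all of $J$ is \off\ in $s''$.
\end{lemma}
\begin{proof}
Any member of an uncovered set gains by switching \on, so $s''$ covers every set. Suppose that some $j\in J$ is about to switch \on. Then some set $\sigma\ni j$ is uncovered. This set has another member who is not held. In Phase 2 this is clear, and in Phase 1 it follows from (ii). That member is outside $J$ and can move, which contradicts the choice of $j$.
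\end{proof}

A \emph{flower} consists of a \emph{center} and $m$ disjoint \emph{petals} of $k-1$ agents each. Every petal forms a set together with the center.

Take one flower with $m=\lfloor\alpha^{1-k}/2\rfloor\ge\alpha^{1-k}/4$. The center has cost $1$, the other agents have cost $\kappa$, and the sets have weight $2\kappa$. Then $OPT=1$. Start with everyone \off, and give the center the lowest priority. With probability at least $(1-\alpha)(1-m\alpha^{k-1})\ge1/4$, the center is not receptive and no petal is entirely receptive. In that event, Lemma~\ref{lem:block} shows that every petal contains an \on\ agent in $s''$. Hence $\E[\cost(s'')]\ge\kappa m/4\ge\kappa\alpha^{1-k}/16$. \qed

\section{Advertising Fixed Actions}

We now return to advice that consists of a fixed action, and ask how much information the authority must expose. A \emph{$b$-bit scheme} has a public code
$$\psi:\{0,1\}^b\times[n]\to\{\on,\off,\bot\}.$$
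The code may be random and may depend on $n,b,k,\alpha,\kappa$, but not otherwise on the game.
\begin{itemize}
\item[{\bf 1:}] The authority sees the game, the initial state and $\psi$, and broadcasts a message $u\in\{0,1\}^b$. Its computation is unrestricted. Each agent is then receptive independently with probability $\alpha$. A receptive agent $i$ with $\psi(u,i)\ne\bot$ holds the action $\psi(u,i)$. All other agents best respond until they settle in a state $s'$.
\item[{\bf 2:}] Best response dynamics among all agents lead to a Nash equilibrium $s''$.
\end{itemize}
With $b=n$, this includes every advertisement in the PSA model. The \emph{ratio} of a scheme is the supremum of $\E[\cost(s'')]/OPT$ over initial states, schedulers, and $n$-agent games with set sizes at most $k$ and cost ratio at most $\kappa$.

The patience rule lets agents use local knowledge, so we also consider a stronger kind of scheme. In a scheme \emph{with local views}, $\psi(u,i)$ may also depend on the function $\cost_i$, up to renaming of the other agents.

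\subsection*{Effect of the Message Length}

\begin{theorem}\label{thm:bits}
Fix $k\ge2$, $\alpha\in(0,1)$ and $\kappa\ge1$. For $0\le b<n$, the best ratio of a $b$-bit scheme is
$$\Theta\Big(\big(n/(b+1)\big)^{1-1/k}\Big).$$
If $b+1\ge\sqrt n$, the same holds for schemes with local views.
\end{theorem}

Short messages can be padded, so the theorem has the following consequence.

\begin{corollary}
For fixed $k$, $\alpha$ and $\kappa$, a scheme with local views and constant ratio needs $b=\Omega(n)$. A scheme with local views and $b=0$ has ratio $\Omega(n^{(k-1)/(2k)})$.
\end{corollary}

\subsection*{Proof of Theorem \ref{thm:bits}}

Write $\beta=b+1$. Implied constants may depend on $k$, $\alpha$ and $\kappa$.

\paragraph{Upper bound.} Let $p=\frac12(\beta/n)^{1/k}\le\frac12$. Independently for each $u$ and $i$, let $\psi(u,i)$ be \off\ with probability $p$ and $\bot$ otherwise. The authority sends the first message that tells no agent of $L$ to be \off. If there is none, it sends any message.

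Condition on such a message existing. Its choice depends only on the entries of $\psi$ for agents in $L$. So the set $A$ of held agents is an $\alpha p$-random subset of $R$. All of them are \off, which gives $\Phi_A(s')\le w(\F_R)\le OPT$. By Theorem~\ref{thm:sample}, with $\alpha p$ in place of $\alpha$, and by Lemma~\ref{lem:phase2}, the conditional expected cost is $O(p^{1-k})\cdot OPT$.

The probability that no such message exists is $q=(1-(1-p)^{|L|})^{2^b}$. Put $z=p|L|$. We claim that $q=O(z/\beta)$. This is trivial if $z\ge\beta/4$. Otherwise $(1-p)^{|L|}\ge4^{-z}\ge2^{-\beta/2}$. Bounding one of the $2^b$ factors of $q$ by $z$, we get
$$q\le z\exp\big(-(2^{\beta-1}-1)2^{-\beta/2}\big)=O(z/\beta).$$
Every Nash equilibrium costs at most $nc_{\max}$, and $c_{\max}|L|\le\kappa\cdot OPT$. The ratio is therefore
$$O(p^{1-k}+pn/\beta)=O\big((n/\beta)^{1-1/k}\big).$$

\paragraph{Lower bound.} We build a game in which a message fails whether it tells many agents to be \off\ or only a few. Let $r\ge0$ be the largest multiple of $k$ with $9\beta r^k\le n$. If $r<88$, then $n/\beta=O(1)$ and there is nothing to prove. Otherwise $r=\Theta((n/\beta)^{1/k})$, and we set
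$$m=\big\lfloor(r/4)^{k-1}/22\big\rfloor\ge1.$$
All costs are $1$ and all weights are $2$. The game has the following parts.
\begin{itemize}
\item There are $2\beta$ \emph{blocks}, each with $r$ \emph{guards} and $r^k$ \emph{clients}. Every guard forms a set of size two with every client of her block. The guards of each block are also partitioned into sets of size $k$, which belong to $\F$.
\item There are $2\beta r$ flowers, each with $m$ petals.
\item If $\beta\ge\sqrt n$, there are also $r^k$ \emph{hubs}. Every hub forms a set of size two with every petal member.
\end{itemize}
These parts use at most $4\beta r^k$, $4\beta r^k$ and $\beta r^k$ agents, respectively. The remaining agents lie in no set. Guards, centers and hubs together cover every set. When hubs are present, their number is at most $n/\beta\le\beta$. Hence $OPT\le5\beta r$.

Reserve a set $U$ of identifiers for the guards and petal members, and assign them by a uniformly random bijection. Fix all other identifiers. When hubs are present, each agent of $U$ lies in $r^k$ sets of size two and one further set of size $k$, and these sets meet only in that agent. So all agents of $U$ then have the same local view.

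Fix the code $\psi$ and a message $u$, and let $U_u\subseteq U$ be the set of identifiers told to be \off. In both cases of the theorem, $U_u$ does not depend on the bijection. Let $p_u=|U_u|/|U|$. Any $j$ given positions all receive identifiers in $U_u$ with probability at most $p_u^j$. They all receive identifiers outside $U_u$ with probability at most $(1-p_u)^j$.

Call $u$ \emph{good} if at least $\beta$ blocks have no guard in $U_u$ and at least $\beta r$ petals are contained in $U_u$. If $p_u\ge4/r$, the first condition has probability at most
$$\binom{2\beta}{\beta}(1-p_u)^{\beta r}\le4^\beta e^{-4\beta}\le4^{-\beta}.$$
If $p_u<4/r$, the second condition has probability at most
$$\binom{2\beta rm}{\beta r}p_u^{(k-1)\beta r}\le\big(2em(4/r)^{k-1}\big)^{\beta r}\le4^{-\beta}.$$
So some message is good with probability at most $2^b4^{-\beta}\le1/4$. By averaging, we can fix a bijection for which no message is good with probability at least $3/4$ over $\psi$.

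Start with everyone \off, and suppose that the message sent is not good. There are two cases.
\begin{itemize}
\item More than $\beta$ blocks have a guard in $U_u$. Choose one such guard in each of these blocks, and let $J$ consist of the chosen guards who are receptive. With the scheduler of Lemma~\ref{lem:block}, all their clients are \on\ in $s''$. The expected cost is at least $\alpha\beta r^k$.
\item Fewer than $\beta r$ petals are contained in $U_u$. Then more than $\beta r$ flowers have no such petal. Let $J$ consist of their non-receptive centers. With the scheduler of Lemma~\ref{lem:block}, each petal of such a center contains an \on\ agent in $s''$. The expected cost is at least $(1-\alpha)\beta rm$.
\end{itemize}
The ratio is thus at least
$$\tfrac3{20}\min\{\alpha r^{k-1},(1-\alpha)m\}=\Omega\big((n/\beta)^{1-1/k}\big).$$
This proves Theorem~\ref{thm:bits}. \qed

\section{Extensions}

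The proof of Theorem~\ref{thm:main} uses only that $s'$ is an $A$-equilibrium with $\Phi_A(s')\le3k\cdot OPT$. This has several further consequences.

\paragraph{A locally informed authority.} Suppose that the authority learns who is receptive and sees only the subgame on $A$. A set of size $k$ is then visible with probability only $\alpha^k$. The authority can simulate the patience rule on this subgame, with all of its agents receptive, and advertise the resulting fixed actions. The subgame has optimal cost at most $OPT$, so Lemma~\ref{lem:dual} gives $\Phi_A(s')\le3k\cdot OPT$. The bounds of Theorem~\ref{thm:main} then hold with a single round.

\paragraph{A selfish coalition.} Suppose that there is no authority, and that the agents of an $\alpha$-random set $A$ know the game and jointly commit to actions for Phase 1. They minimize their own total cost in the worst resulting $A$-equilibrium. Committing to their actions in the optimal state would cost them at most
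$$c(L\cap A)+k\big(c(L\setminus A)+w(\F_R)\big)\le k\cdot OPT.$$
Since $\Phi_A(s')\le\sum_{i\in A}\cost_i(s')$, the bounds of Theorem~\ref{thm:main} hold for the social cost of the whole population.

\paragraph{Defections.} Suppose that an adversary sees $A$ and picks a set $B\subseteq A$ of at most $f$ agents, who behave as if they were not receptive. Each of them pays at most $c_{\max}$ in $s'$. Lemma~\ref{lem:dual}, applied to $A\setminus B$, gives $\Phi_A(s')\le3k\cdot OPT+fc_{\max}$. The bounds of Theorem~\ref{thm:main} grow by at most $K\kappa\ln(4k)fc_{\max}$.

\paragraph{Packing games.} The packing games of \cite{BKPS} are covering games with the names of the two actions exchanged. All our bounds therefore hold for their social cost as well.

\section{Conclusions}

In covering games with bounded set sizes and comparable costs, a random constant fraction of patient agents brings the whole population within a constant factor of optimal in expectation. Against a worst-case scheduler, full knowledge of the game improves the worst-case ratio by at most a constant factor. If the advice is a broadcast of fixed actions, a constant ratio requires a linear number of bits.

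Two questions remain open. Theorems~\ref{thm:main} and~\ref{thm:lower} differ by a factor $O(k^3\log k)$, and we do not know how much of this gap an informed authority can exploit. Our lower bounds also rely on an adversarial scheduler. With a random order of best responses, a rule might achieve a better dependence on $\alpha$.

\appendix

\section{Proof of Proposition \ref{prop:weighted}}\label{app}

For each $A$, fix an $A$-stable maximizer $X=X_A$. Form an unweighted hypergraph $H'$ by keeping each edge $\sigma$ with probability $1-e^{-w_\sigma/d}$, independently of the other edges and of $A$. A collection of edges of total weight $W$ is then entirely discarded with probability $e^{-W/d}$. We will use $1-e^{-x}\ge x/2$ and $\ln(1+x)\ge x/2$ for $x\in[0,1]$.

Fix $A$, and let $\mathcal E$ be the event that no inner edge is kept. It has probability $e^{-\Win/d}$. Conditioning on $\mathcal E$ does not affect the other edges.

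Every outer edge has a vertex outside $X\cup A$. Let $X'\subseteq V\setminus(X\cup A)$ be an inclusion-minimal set that meets all kept outer edges. On $\mathcal E$, the set $\widetilde X=X\cup X'$ is a transversal of $H'$, and $\widetilde X\cap A=X\cap A$. Let $N=|P(\widetilde X,A)|$, computed in $H'$. We bound $\E[N\mid A,\mathcal E]$ from below in two parts.

\paragraph{Vertices of $X'$.} By minimality, each vertex of $X'$ has a private kept outer edge, so $X'\subseteq P(\widetilde X,A)$. Call a kept outer edge $\sigma$ \emph{isolated} if no other kept outer edge meets $\sigma\setminus A$. Distinct isolated edges need distinct vertices of $X'$.

By stability, an outer edge $\sigma$ has $w_\sigma\le1$, and the outer edges meeting $\sigma\setminus A$ have total weight at most $d$. So $\sigma$ is kept and isolated with probability at least $(1-e^{-w_\sigma/d})/e\ge w_\sigma/(2ed)$. The expected size of $X'$ is therefore at least $\Wout/(2ed)$.

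\paragraph{Vertices of $X\setminus A$.} Let $x\in X\setminus A$. With probability $1-e^{-\pi_x/d}\ge\min\{1,\pi_x\}/(2d)$, some edge $\sigma$ with $\sigma\cap X=\{x\}$ is kept. Condition on the first such kept edge in a fixed order. This does not affect the outer edges.

The outer edges meeting $\sigma\setminus(X\cup A)$ have total weight at most $d$, so with probability at least $1/e$ none of them is kept. In that case $X'$ misses $\sigma$, because every vertex of $X'$ lies in a kept outer edge. Then $x\in P(\widetilde X,A)$. The expected number of such vertices $x$ is at least $Q/(2ed)$.

\medskip
Together the two parts give $\E[N\mid A,\mathcal E]\ge(Q+\Wout)/(2ed)$. With $\eta=\alpha^d/(2d)$, Jensen's inequality and $8e<22$ yield
$$\E\big[(1+\eta)^N\mid A,\mathcal E\big]\ge\exp\Big(\frac{\alpha^d(Q+\Wout)}{8ed^2}\Big)\ge\exp\Big(\frac{Q+\Wout}C\Big).$$
Since $H'$ is independent of $A$, we may apply Lemma~\ref{lem:core} to each outcome of $H'$ and average. This gives
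$$1\ge\E\Big[\mathbf 1_{\mathcal E}\,(1+\eta)^N(2d)^{-|X\cap A|}\Big]\ge\E\Big[\exp\Big(\frac{Q+\Wout}C-|X\cap A|\ln(2d)-\frac{\Win}d\Big)\Big],$$
as required. \qed

\end{document}
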